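# An exact trade-off between stored value iterates and the horizon of predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A terminal cost for predictive control can be trained by approximate value iteration, and the training errors are then compensated by a long horizon. This work determines how short that horizon can be. Suppose that, on the whole state set, the optimal cost is at most $\gamma$ times the state cost and each training error is at most $c<1$ times the state cost. A controller stores $m$ iterates and accesses them and the model only along $N$-step predictions. The best worst-case performance index of such controllers is the root of an explicit scalar equation. It is positive exactly when $N>2c\gamma/((1-c)m+2c)$, and a predictive controller with free terminal time approaches it as training is prolonged. The matching lower bound assumes $(1+c)/(1-c)<\gamma$, and either that the initial controller may be sufficiently poor or that the first $N+1$ iterates are not stored. Further lower bounds are given for fixed linear combinations of late iterates and for controllers with fixed terminal time.

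## I. Introduction

Predictive control replaces an infinite-horizon problem by a finite one, in which a terminal cost stands in for the omitted tail. A better terminal cost permits a shorter horizon, so offline effort can be exchanged for online effort.

Beckenbach and Streif [1] take as terminal cost the last iterate of approximate value iteration, whose errors are bounded by a multiple $c$ of the state cost. Heydari [2] had shown that the greedy controller is stabilizing for sufficiently small $c$. In [1], every $c<1$ is compensated by a sufficiently long horizon, but the case study there finds this horizon to be very large. The approach is developed further in [3], and stopping rules for value iteration are studied in [4]. Köhler, Zeilinger and Grüne [5] give a tight linear programming analysis of fixed-horizon controllers whose terminal cost is a relaxed control Lyapunov function. These works analyze a given controller. They do not bound what other controllers could extract from the same training run.

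Several known ideas suggest that more can be extracted. Applying several inputs of each plan can reduce the required horizon [6]. The terminal time may be optimized [7], and a Lyapunov function may be allowed to decrease only after several steps [8]. For discounted problems, Scherrer and Lesner [9] showed that cycling through the last few greedy policies improves the error bound of value iteration, and this bound is tight for their scheme [10]. The controller below combines these ideas with relaxed dynamic programming [11].

This work identifies the best possible performance for a given storage and horizon. Section II fixes the problem class and the information available to a controller. Section III gives a controller and a matching lower bound for all controllers with the same information. It also treats averaged weights and the fixed terminal time used in [1]. Section IV evaluates the bounds for the constants reported in [1]. The main proofs are in the appendix.

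## II. Problem Setup and Preliminaries

Consider the system and stage cost

$$x^+=f(x,u)=f_a(x)+g_a(x)u,\qquad l(x,u)=Q(x)+u^\top Ru$$

on compact sets $\mathbb X$ and $\mathbb U$ containing the origin. The maps $f_a,g_a,Q$ are continuous, $f_a(0)=0$, $Q$ is positive definite and $R\succ0$. An input $u\in\mathbb U$ is *admissible* at $x$ if $f(x,u)\in\mathbb X$. Let

$$TW(x)=\inf_{u\text{ admissible}}\{l(x,u)+W(f(x,u))\}.$$

The operator $T$ is monotone and commutes with finite minima. The optimal infinite-horizon cost $V$ satisfies $Q\le V=TV$. The infinite-horizon cost of a closed loop is denoted by $J$.

### A. Approximate Dynamic Programming

**Assumption 1.** There are constants $\gamma_0\ge\gamma>1$ and an admissible feedback $\mu_{-1}$, with cost $V_0$, such that $V\le\gamma Q$ and $V_0\le\gamma_0Q$ on $\mathbb X$.

**Assumption 2.** The iterates $\hat V_0,\hat V_1,\dots$ are continuous and vanish at the origin. For some $c\in(0,1)$ they satisfy, on $\mathbb X$,

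$$|\hat V_0-l(\cdot,\mu_{-1})-\hat V_0(f(\cdot,\mu_{-1}))|\le cQ,\qquad|\hat V_{i+1}-T\hat V_i|\le cQ.\tag{1}$$

This is the error model of [1], [2], with $\mathbb X$ as the training domain and minimization over admissible inputs. Let $\mathcal P(\gamma,\gamma_0,c)$ be the class of all problems, each together with a training run, that satisfy both assumptions. The dimensions are unrestricted. Write

$$\rho=1-\frac1\gamma,\qquad\kappa=\frac{1+c}{1-c},\qquad U_i=\frac{\hat V_i}{1-c}.$$

### B. Controllers with Limited Storage and Horizon

For an architecture $\hat V_i=w^\top(i)\Phi$, storing an iterate means storing one weight vector.

**Definition 1.** An *$(m,N)$-controller* has a fixed training length $I$ and works as follows.

- Offline, it selects a set $S\subset\{0,\dots,I\}$ of at most $m$ indices. The selection may depend on the entire problem.
- At each time, it is shown the predicted states and stage costs of all admissible input sequences of length at most $N$. It is also shown $Q$ and $\hat V_i$, $i\in S$, at the current and predicted states.
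- It applies an admissible input that is an arbitrary function of $S$, of $(\gamma,\gamma_0,c)$, and of everything shown so far.

Online computation is not limited. The controller of [1] is a $(1,N)$-controller.

### C. Preliminary Analysis

Since $l\ge Q$, every $W\ge0$ and $a\in(0,1]$ satisfy

$$a\,TW+(1-a)Q\le T(aW).\tag{2}$$

For $\lambda\ge1$, it follows as in [11] that

$$T(\lambda W)\le\lambda TW-(\lambda-1)Q,\qquad T(\lambda V)\le(1+(\lambda-1)\rho)V.\tag{3}$$

The next statement is a form of the enclosure in [2].

**Proposition 1.** Under Assumptions 1 and 2,

$$TU_i\le U_{i+1},\qquad V\le U_i\le\kappa_iV,\qquad\kappa_i:=\kappa\big(1+(\gamma_0-1)\rho^i\big).$$

*Proof.* If $|\varepsilon|\le cQ$, then $l\le(l+\varepsilon)/(1-c)\le\kappa l$. Trajectories under $\mu_{-1}$ have finite cost and hence tend to the origin. Summing the first bound of (1) along them gives $V\le V_0\le U_0\le\kappa V_0\le\kappa\gamma_0V$. The second bound gives $TU_i\le U_{i+1}\le\kappa T(U_i/\kappa)$. Induction with (3) completes the proof. ∎

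## III. Stability and Performance Analysis

The aim is a guarantee $J\le V/\alpha$ with the index $\alpha$ as large as possible. Define

$$H_m=\frac{2c\gamma}{(1-c)m+2c},$$

and consider the equation

$$2c\sum_{k=0}^{N-1}s^k+(1-c)(1-\alpha)\sum_{k=0}^{mN-1}s^k=2c\gamma,\qquad s=1-\frac\alpha\gamma.\tag{4}$$

Its left side is strictly decreasing in $\alpha\in[0,1]$. It equals $2c\gamma N/H_m$ at $\alpha=0$ and $2c\gamma(1-\rho^N)$ at $\alpha=1$. For $N>H_m$, let $\alpha^*\in(0,1)$ be the unique root. For $N\le H_m$, set $\alpha^*=0$.

Multiplying the difference of the two sides by $(1-s)/(1-c)$ gives

$$D(\alpha,\kappa):=(1-\alpha)(\kappa-s^{mN})-(\kappa-1)s^N.$$

Hence $D>0$ on $(0,\alpha^*)$ and $D<0$ on $(\alpha^*,1]$.

The proposed controller stores every $N$-th iterate. For $p=1,\dots,m$, let

$$i_p=I-(m-p)N,\qquad a_p=1-(1-\alpha)s^{(p-1)N},$$

and define the terminal cost

$$V_f=\min\Big\{\frac\gamma\alpha Q,\ \frac{U_{i_1}}{a_1},\dots,\frac{U_{i_m}}{a_m}\Big\}.\tag{5}$$

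At each state, the controller applies the first input of a minimizer of

$$\mathcal V(x)=\min_{1\le j\le N}\ \min_{u(\cdot)\text{ admissible}}\ \sum_{k=0}^{j-1}l(x(k),u(k))+V_f(x(j)).\tag{6}$$

Minimizers exist by continuity and compactness.

**Theorem 1.** Let $N>H_m$ and $0<\alpha<\alpha^*$. Let $I\ge(m-1)N$ satisfy $D(\alpha,\kappa_I)\ge0$, as all sufficiently large $I$ do. Then, for every problem in $\mathcal P(\gamma,\gamma_0,c)$, the controller (5)–(6) is asymptotically stabilizing on $\mathbb X$ and satisfies $J\le\mathcal V\le V/\alpha$.

The main result is that this cannot be improved.

**Theorem 2.** Let $\kappa<\gamma$ and $\alpha^*<\alpha<1$.

1. There is $\gamma_0$, depending only on $(\alpha,\gamma,c,m,N)$, such that every $(m,N)$-controller has $J(x)>V(x)/\alpha$ at some state of some problem in $\mathcal P(\gamma,\gamma_0,c)$.
2. For controllers that never store $\hat V_0,\dots,\hat V_N$, the same holds with $\gamma_0=\gamma$.

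For $N\le H_m$, in particular, no finite bound on $J/V$ holds uniformly in $\gamma_0$, and the controllers of part 2 have none even for $\gamma_0=\gamma$. Some restriction on early iterates is necessary in part 2, because the greedy controller for $U_0$ has $J\le\kappa V_0$. The condition $\kappa<\gamma$ says that training encloses $V$ more tightly than $Q\le V\le\gamma Q$ already does.

**Remark 1.** For fixed $\gamma,m,N$ and $c\to0$,

$$1-\alpha^*=\frac{2c\rho^N}{1-\rho^{mN}}+O(c^2).$$

For $N=1$, the denominator has the form found in the discounted bound of [9].

An average or extrapolation of weight vectors takes no more storage than a single one. The next result limits the gain from such combinations.

**Theorem 3.** Modify Definition 1 so that the stored functions are $m$ linear combinations of $\hat V_{N+1},\dots,\hat V_I$, with arbitrary real coefficients fixed in advance. If $N\le H_{m+1}/2$, then $J/V$ is unbounded over $\mathcal P(\gamma,\gamma,c)$ for every such controller.

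Since $H_{m+1}\ge H_m/2$, such combinations lower the critical horizon by at most a factor of four.

Finally, consider the *fixed-time* controller of [1], which is (6) with $j=N$. Allow it any terminal cost

$$V_f(x)=\Psi\big(Q(x),(\hat V_i(x))_{i\in S}\big),$$

where $\Psi$ is continuous and both $\Psi$ and $S$ are fixed in advance.

**Proposition 2.**

1. Let $|S|\le m$, $0,1\notin S$, and $\rho^{N-1}\min\{H_m,\gamma/2\}>1$. Then there is a problem in $\mathcal P(\gamma,\gamma,c)$ with linear dynamics for which the fixed-time closed loop has nonzero equilibria arbitrarily close to the origin. If $\Psi$ is nondecreasing in each argument, the origin can be taken interior to $\mathbb X$ and $\mathbb U$.
2. Let $\kappa H_m\rho^{N-1}<1$ and let $I$ be sufficiently large. Then the fixed-time controller with $V_f=\min_{0\le p<m}\kappa_I^{p/m}U_{I-p}$ asymptotically stabilizes every problem in $\mathcal P(\gamma,\gamma_0,c)$.

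Thus, for $1<H_m\le\gamma/2$, the critical fixed-time horizon lies between

$$1+\frac{\ln H_m}{\ln(1/\rho)}\qquad\text{and}\qquad1+\frac{\ln(\kappa H_m)}{\ln(1/\rho)}.$$

Storage enters these bounds only through a logarithm, whereas a free terminal time needs just $N>H_m$.

**Algorithm 1 (controller tuning).**

1. Choose $m$ and $N>H_m$, solve (4), and pick $\alpha\in(0,\alpha^*)$.
2. Choose $I$ as in Theorem 1, train, and keep $w(i_1),\dots,w(i_m)$.
3. Online, solve (6). It splits into at most $(m+1)N$ ordinary problems of horizon at most $N$.

**Remark 2.** If the plant may operate on a compact set larger than the training domain $\mathbb X$, put $V_f=\infty$ outside $\mathbb X$. The inequality $\mathcal V\le V_f$ from the proof of Theorem 1 persists. The closed loop then converges to the origin, with $J\le\mathcal V$, from every state that can be steered into $\mathbb X$ within $N$ steps.

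## IV. Case Study

The rendezvous example of [1] reports $c=0.33$ and controllability constants $(C,\sigma)=(9.3204,0.9125)$. These give $\gamma=C/(1-\sigma)\approx106.52$. They were estimated locally and serve here only to specify a problem class, so no guarantee for the spacecraft itself is claimed.

With $\gamma_0=\gamma$, the horizon formula of [1] gives about $2.8\cdot10^4$ steps, without its term for the region of attraction. The results above give the following values.

| Stored iterates $m$ | Least $N$ with $\alpha^*>0$ | Fixed time, necessary $N$ | Fixed time, sufficient $N$ |
|---|---|---|---|
| 1 | 53 | 422 | 495 |
| 2 | 36 | 379 | 452 |
| 10 | 10 | 241 | 313 |
| 35 | 3 | 115 | 188 |

No sharper analysis can certify the controller of [1] on this class with fewer than 422 steps. The horizon $N=10$, used empirically in [1], becomes sufficient with a free terminal time and ten stored iterates. At that horizon, $\alpha^*\approx0.35$ for $m=20$, and $\alpha^*$ tends to about $0.53$ as $m\to\infty$.

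## V. Conclusion

Under the conditions of Theorems 1 and 2, equation (4) gives the best worst-case performance obtainable from $m$ stored iterates and $N$-step predictions. For small $c$, a positive index requires a product $mN$ of about $2c\gamma$.

The problems behind Theorems 2 and 3 have disconnected state sets of growing dimension, and the bounds rely on the access model of Definition 1. Additional structure, such as linear dynamics with quadratic costs, may permit shorter horizons. The exact constant in Theorem 3 and the gap between the two parts of Proposition 2 remain open.

## Appendix

### A. Proof of Theorem 1

Let $\Gamma=\gamma/\alpha=1/(1-s)$ and $\tilde TW=\min\{TW,\Gamma Q\}$. For $a\in(0,1]$, (2) gives

$$\Big(a+\frac{1-a}\Gamma\Big)\tilde T(W/a)\le a\,T(W/a)+(1-a)Q\le TW.$$

The factor on the left equals $1-s(1-a)$. By iteration,

$$\tilde T^k(W/a)\le\frac{T^kW}{1-s^k(1-a)}.\tag{7}$$

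Put $W_k=\min_{0\le j\le k}T^jV_f$, so that $\mathcal V=TW_{N-1}$. Since $W_{k+1}=\min\{V_f,TW_k\}\le\tilde TW_k$, one has $W_k\le\tilde T^kV_f$.

Proposition 1 gives $V_f\le\kappa_IV/a_m$. Hence (7) yields $W_{N-1}\le V/a$, where

$$1-a=s^{N-1}(1-a_m/\kappa_I).$$

The condition $D(\alpha,\kappa_I)\ge0$ is equivalent to $s(1-a)\le1-\alpha$. Using this and (3),

$$\mathcal V\le T(V/a)\le\frac{1-(1-a)/\gamma}{a}\,V\le\frac V\alpha\le\min\Big\{\Gamma Q,\frac{U_{i_1}}{a_1}\Big\}.$$

Because $\mathcal V\le\Gamma Q$, also $\mathcal V=\tilde TW_{N-1}\le\tilde T^NV_f$. For $p<m$, (7) and Proposition 1 then give

$$\mathcal V\le\tilde T^N(U_{i_p}/a_p)\le T^NU_{i_p}/a_{p+1}\le U_{i_{p+1}}/a_{p+1}.$$

Therefore $\mathcal V\le V_f$, and so $\mathcal V\le W_{N-1}$. Along the closed loop,

$$\mathcal V(x)=l(x,u)+W_{N-1}(x^+)\ge l(x,u)+\mathcal V(x^+).$$

Summation gives $J\le\mathcal V$. Asymptotic stability follows from $Q\le\mathcal V\le\Gamma Q$. ∎

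### B. From Finite Graphs to Control Problems

A *model* is a finite directed graph with layers $0,\dots,L$ and a single root in layer 0. Each node has at least one successor in the next layer, and one successor is designated the *default*. Nodes of layer $L$ lead to an end node at which all data vanish. Each layer contains at most one *branching* node, meaning a node with several successors.

The nodes carry nonnegative data $q,\omega,h_0,h_1,\dots$, and a map $\pi$ selects a successor of each node. Let $v$ be the least total $q$-cost to the end node. The following conditions are required at every node $\nu$:

- **(M1)** $v(\nu)\le\gamma q(\nu)$.
- **(M2)** $h_0(\nu)=q(\nu)+\omega(\nu)+h_0(\pi\nu)\le\gamma_0q(\nu)$.
- **(M3)** $q(\nu)\le h_{i+1}(\nu)-\min_{\nu'}h_i(\nu')\le\kappa q(\nu)$ for all $i$, where $\nu'$ ranges over the successors of $\nu$.

Let $\nu_0,\nu_1,\dots$ be the default path from the root. The *stored values* are the $h_i$ with $i\in S$, or the given linear combinations of the $h_i$. The model is *blind until $K$*, where $K+N\le L$, if for all $k\le K$ and $d\le N$ the nodes reachable from $\nu_k$ in exactly $d$ steps have equal $q$ and equal stored values.

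**Lemma 1.** Fix a controller and $\eta>0$. For each of its finitely many possible selections, let a model that is blind until $K$ be given, all with the same $L$. Then there are a problem in $\mathcal P(\gamma,\gamma_0,c)$ and a state $x$ such that, for one of these models,

$$V(x)\le v(\nu_0)+\gamma\eta,\qquad J(x)\ge\sum_{k=0}^Kq(\nu_k).$$

*Proof. Dynamics.* States have the form $x=(\iota,k+1,y)$. Here $\iota$ numbers the model, $k\in\{0,\dots,L\}$, and $y=(y_0,\dots,y_{L-1})\in[-1,1]^L$. Inputs are $u\in[-1,1]\times[-\bar u,\bar u]$ with $\bar u^2>\max\omega$, and $R$ is the identity.

For $k<L$, a step increases $k$ by one and overwrites $y_k$ with $u_1$. For $k=L$, it leads to the origin. Add to $\mathbb X$ the cube $[-\frac12,\frac12]^{L+2}$, on which $f=0$, $\mu_{-1}=0$ and $Q=\hat V_i=|x|^2$. The dynamics are continuous and affine in $u$, and every input is admissible.

*Costs.* Number the non-default successors of each branching node by $\tau=1,2,\dots$. For a small $\delta>0$, choose continuous functions $\phi_\tau$ with values in $[0,1]$ and disjoint supports in $(0,\delta)$, and points $\xi_\tau$ with $\phi_\tau(\xi_\tau)=1$.

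The vector $y$ defines a random walk from the root. At the branching node of layer $j$, the walk takes successor $\tau$ with probability $\phi_\tau(y_j)$, and the default otherwise. For a node function $h$, let $\bar h(x)$ be its expectation at layer $k$. This is continuous in $x$. Since at most one node per layer branches,

$$\min_u\bar h(f(x,u))=\overline{\min\nolimits_{\nu'}h(\nu')}\,(x),\tag{8}$$

and the minimum is attained with $u_1\in\{0,\xi_1,\xi_2,\dots\}$ and $u_2=0$.

With $\theta=\rho/2$, set

$$Q=\bar q+\eta\theta^k,\qquad\hat V_i=(1-c)\bar h_i+\eta\sum_{j=k}^L\theta^j.$$

Let $\mu_{-1}$ use the value $u_1\in\{0,\xi_1,\dots\}$ that implements $\pi$, together with $u_2=\sqrt{(1-c)\bar\omega}$.

*Assumptions.* By (M2), (M3) and (8), both errors in (1) are at most $c\bar q+\delta^2$. Moreover,

$$V\le\bar v+\frac{\eta\theta^k}{1-\theta}+L\delta^2,\qquad V_0\le\bar h_0+\frac{\eta\theta^k}{1-\theta}+L\delta^2.$$

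Since $1/(1-\theta)<\gamma$, one can choose $\delta<1$ with

$$\delta^2\le c\eta\theta^L,\qquad L\delta^2\le\Big(\gamma-\frac1{1-\theta}\Big)\eta\theta^L.$$

Assumptions 1 and 2 and the bound on $V$ at each root follow, wherever the supports are placed.

*Placing the supports.* Start at $(\iota,1,0)$ with the selection belonging to model $\iota$. While the applied values of $u_1$ avoid all supports, the walk follows the default path. By blindness, everything shown to the controller up to time $K$ is then independent of the functions $\phi_\tau$.

These observations determine $K+1$ inputs for each model. Place the supports so that they miss this finite set. By induction on time, each of these closed loops follows its default path through time $K$. The offline rule makes some selection for the resulting problem. Take $x$ to be the root state of the corresponding model. ∎

These problems have $g_a(0)=0$ and the origin interior to both constraint sets, as in [1]. Their iterates lie in a finite-dimensional space, and dropping the input constraint in training does not change the minima.

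### C. Proof of Theorem 2

The model has a default path with costs $s^k$. Each node of this path offers an exit that is cheaper overall but looks the same for $N$ steps.

*Costs.* Let $\Gamma=\gamma/\alpha$ and $\Delta=\Gamma-\gamma$. Put $q_d=s^d$ for $d\le N$ and $v_d=\Gamma s^d-\Delta$ for $d\le N+1$. Then $v_0=\gamma$, $v_{d+1}=v_d-q_d$, and $v_d\le\gamma s^d$. Multiplying $D(\alpha,\kappa)<0$ by $\Gamma$ gives

$$\Delta(1-s^{mN})\le(\kappa-1)v_N.\tag{9}$$

Consequently $\kappa v_N\ge v_N+\Delta(1-s^N)=\gamma s^N$. Since $\kappa<\gamma$, this shows $v_{N+1}=v_N-s^N>0$.

Fix a selection $S$ and let $S^+=S+\{0,\dots,N-1\}$, so that $|S^+|\le mN$.

- For part 1, choose $b\in\{N+1,\dots,(m+1)N+1\}\setminus S^+$ and put $\omega_0=\Delta$.
- For part 2, put $b=N+1$ and $\omega_0=0$.

Continue the recursion $v_{d+1}=v_d-q_d$ with $q_d=v_d/\gamma$ for $N<d<b$, with $q_b=v_b$, and with $q_d=0$ for $d>b$. Then $v_d\le\gamma q_d$ for all $d$. For $d\le b$,

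$$q_d\ge q_{\min}:=\min\{s^N,\rho^{mN}v_{N+1}/\gamma\}>0.$$

Set $\gamma_0=\gamma+\omega_0/q_{\min}$, which does not depend on $S$.

*Iterates.* Put $z_0=\dots=z_b=\Delta-\omega_0$. For $n\ge b$, let $z_{n+1}=sz_n$ if $n\in S^+$, and $z_{n+1}=\Delta$ otherwise. In both parts,

$$z_{n+1}\ge sz_n\ \text{ for all }n,\quad\text{with equality for }n\in S^+.\tag{10}$$

For $n>b$ one has $\Delta s^{mN}\le z_n\le\Delta$. By (9), it follows that

$$0\le\Delta-z_n\le(\kappa-1)v_N\qquad(n>b).\tag{11}$$

Define

$$h_i(d)=\begin{cases}v_d+\omega_0,&i+d\le b,\\ v_d+(\Delta-z_{i+d})\min\{1,v_d/v_N\},&i+d>b.\end{cases}$$

The difference $h_{i+1}(d)-h_i(d+1)$ equals $q_d$ if $i+d+1\le b$ or $d<N$. Otherwise it equals $q_d\big(1+(\Delta-z_{i+d+1})/v_N\big)$. By (11), it always lies in $[q_d,\kappa q_d]$.

For $d\le N$, one has $h_i(d)=\Gamma s^d-z_{i+d}$. Thus (10) gives

$$h_i(1)\le s\,h_i(0)\ \text{ for all }i,\qquad h_i(d)=s^dh_i(0)\ \text{ for }i\in S,\ d\le N.\tag{12}$$

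*Graph.* Let $L=K+(m+2)N+1$. The nodes are the pairs $(j,d)$ with $0\le j\le K+N$, $d\ge0$ and $j+d\le L$. Node $(j,d)$ lies in layer $j+d$ and has the successor $(j,d+1)$. For $j<K+N$, node $(j,0)$ also has the default successor $(j+1,0)$.

Give $(j,d)$ the data $s^jq_d$ and $s^jh_i(d)$. Let $\omega(j,d)=s^j\omega_0$ for $d=b$, and zero otherwise. Set $\pi(j,d)=(j,d+1)$. Nodes of the last layer have $d\ge b$, so these data are consistent with the end node.

Condition (M1) follows from $v_d\le\gamma q_d$. Condition (M2) holds because $h_0(d)=v_d+\omega_0$ for $d\le b$ and $h_0(d)=0$ beyond. At a branching node, the first relation in (12) shows that $(j,1)$ minimizes $h_i$. Hence (M3) follows from the difference computed above. The second relation in (12), together with $q_d=s^d$ for $d\le N$, shows that the model is blind until $K$.

Lemma 1 now gives $V(x)\le\gamma(1+\eta)$ and $J(x)\ge\Gamma(1-s^{K+1})$. The ratio of these bounds tends to $1/\alpha$ as $K\to\infty$ and $\eta\to0$. Applying the construction to a number in $(\alpha^*,\alpha)$ in place of $\alpha$ gives the strict inequality. ∎

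### D. Proof of Theorem 3

A single type of exit could be revealed by an average of iterates. The model therefore uses many types, each attractive at a different iteration.

*Sections of a cube.* For a finite-dimensional space $Z$ of finitely supported sequences on $\mathbb Z$, let

$$t_j(Z)=\max\{y_j:\ y\in[-1,1]^{\mathbb Z},\ y\perp Z\}\in[0,1].$$

Then

$$\sum_j(1-t_j(Z))\le\dim Z.\tag{13}$$

To see this, use the maximal-determinant argument behind Auerbach bases and barycentric spanners [12]. Write a basis of $Z$ as the rows of a matrix, and choose $\dim Z$ columns of maximal absolute determinant. By Cramer's rule, each other column $j$ is a combination of these with coefficients in $[-1,1]$. Hence $t_j(Z)=1$ for every such $j$, which proves (13).

Let the stored functions be $\sum_ia_i^{(p)}\hat V_i$ for $p=1,\dots,m$. Let $Z$ be spanned by the sequences $j\mapsto a^{(p)}_{j+r}$ with $0\le r<N$, and write $t_j=t_j(Z)$. Define $Z'$ in the same way with $0\le r\le2N-2$.

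For $0\le r<N$, the left shift of $Z$ by $r$ lies in $Z'$, so $t_j\ge t_{j-r}(Z')$. Sum over these $r$ and over $j$ in one residue class modulo $N$. Each integer occurs once as $j-r$, and (13) gives

$$N\sum_{j\equiv j_0\ (\mathrm{mod}\ N)}(1-t_j)\le m(2N-1).\tag{14}$$

The sequences in $Z$ are supported in $\{2,\dots,I\}$, so $t_j=1$ elsewhere. For each $\tau\in\{2,\dots,I\}$, choose $y^\tau\in[-1,1]^{\mathbb Z}$ orthogonal to $Z$, with $y^\tau_\tau=-t_\tau$ and with $y^\tau_j=-1$ outside $\{2,\dots,I\}$. Then $\min_\tau y^\tau_j=-t_j$ for all $j$.

Define $E_j=0$ for $j\le N+1$ and $E_{j+N}=E_j+N(1-t_j)$. By (14), $0\le E_j\le m(2N-1)$.

*Graph.* Put $\beta=\gamma-2N+1$. The hypothesis $2N\le H_{m+1}$ is equivalent to $2N(m+1)\le(\kappa-1)(\gamma-2N)$. Thus $\beta>1$ and

$$\beta\le B_i^\tau:=\beta+N+E_i+Ny_i^\tau\le\kappa\beta.\tag{15}$$

Take a multiple $K'\ge K+N$ of $N$, let $L=K'+N+1$, and begin the default path with $\nu_0,\dots,\nu_{K'}$. From each $\nu_k$ with $N\mid k$, start one non-branching corridor for each $\tau$. At $\nu_{K'}$, any corridor serves as the default. Assign the following data.

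- At $\nu_k$, with $r=(-k)\bmod N$, set $q=1$ and $h_i=\beta+N+r+E_{i-r}$.
- At depth $d\in\{1,\dots,N\}$ of corridor $\tau$, with $r=N-d$, set $q=1$ and $h_i=r+B^\tau_{i-r}$.
- At depth $N+1$, set $q=\beta-1$ and $h_i=(1-1/\beta)B^\tau_{i+1}$.
- At greater depths, set all data to zero.

*Verification.* Condition (M3) holds at depths $N$ and $N+1$ by (15). At a node where corridors start, the least successor value is

$$\beta+2N-1+E_{i+1-N}-Nt_{i+1-N}=\beta+N-1+E_{i+1}.$$

The difference in (M3) is therefore $1$, as it is at all other nodes with $q>0$.

Let $\omega=0$, and let $\pi$ enter a corridor whenever possible. Since $B^\tau_i=\beta$ for $i\le1$, the function $h_0$ is the exact cost of $\pi$. It is at most $(\beta+2N-1)q=\gamma q$. This gives (M1) and (M2) with $\gamma_0=\gamma$.

A corridor node of depth at most $N$ and the node $\nu_k$ of the same layer differ in their stored values by $N\sum_ia_i^{(p)}y^\tau_{i-r}=0$. The model is thus blind until $K$. Lemma 1 gives $J(x)\ge K+1$ and $V(x)\le\gamma(1+\eta)$, and $K$ is arbitrary. ∎

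### E. Proof of Proposition 2

*Part 1.* The hypothesis is strict, so it persists when $\gamma$ and $c$ are decreased slightly. The construction uses such decreased values. Since $\gamma/H_m=1+m/(\kappa-1)$, there is a number

$$\beta>\max\{1,m/(\kappa-1)\}\quad\text{with}\quad\beta+1<\gamma\rho^{N-1}.$$

Put $v_d=(\beta+1)\rho^{d+1-N}$ for $0\le d<N$, and $v_N=\beta$, $v_{N+1}=\beta-1$, $v_{N+2}=0$. Let $q_d=v_d-v_{d+1}$. Then $v_d\le\gamma q_d$ and $q_{N-1}=q_N=1$. If $N\ge2$, then also $q_0<1$.

Consider the linear system

$$x_0^+=x_0-u,\qquad x_1^+=u,\qquad x_{d+1}^+=x_d\quad(1\le d\le N),$$

with $Q=\sum_dq_d|x_d|$ and $\mu_{-1}(x)=x_0$. For nondecreasing $\Psi$, take $\mathbb X=[-1,1]\times[-2,2]^{N+1}$ and $\mathbb U=[-2,2]$. For general $\Psi$, take the nonnegative parts of these sets.

Let $e_n=e_{n-1}+1$ if $n-N\in S$, and $e_n=0$ otherwise. Define

$$h_i(d)=v_d+e_{i+d}\min\{1,v_d/\beta\}\quad(d\ge1),$$

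$$h_0(0)=v_0,\qquad h_{i+1}(0)=q_0+\min\{h_i(0),h_i(1)\},$$

and $\hat V_i=(1-c)\sum_dh_i(d)|x_d|$.

Since $e_n\le m<(\kappa-1)\beta$, one has $h_{i+1}(d)-h_i(d+1)\in[q_d,\kappa q_d]$ for $d\ge1$. Since $0,1\notin S$, one has $h_0(d)=v_d$. For $R=0$, the minimum in $T\hat V_i$ is attained at $u=0$ or $u=x_0$. Hence (1) and $V_0\le\gamma Q$ hold for $R=0$. A positive $R$ changes these expressions by at most $Rx_0^2\le(R/q_0)Q$. For small $R>0$, the problem therefore lies in the class with the original constants.

For $i\in S$, one has $h_i(N-1)=h_i(N)$. If $N=1$, this uses $h_i(0)=v_0+e_i$, which follows by induction. So the arguments of $\Psi$ depend on $x_{N-1}$ and $x_N$ only through $|x_{N-1}|+|x_N|$, and they are nondecreasing in this sum.

Start at $(\chi,0,\dots,0)$ with $0<\chi\le1$. For $N\ge2$, replace the first two inputs of any admissible plan by $0$ and $u(0)+u(1)$. The new plan is admissible. The terminal value of $|x_{N-1}|+|x_N|$ does not increase, and it is unchanged in the nonnegative case. The other terminal coordinates are unchanged. The terminal cost therefore does not increase, while the accumulated stage cost changes by at most

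$$(q_0-1+4R)\,|u(0)|.$$

For $R<(1-q_0)/4$, every minimizer thus has $u(0)=0$.

For $N=1$, one has $|\chi-u|+|u|\ge\chi$, with equality in the nonnegative case. The input cost then makes $u=0$ the unique minimizer. In both cases, the initial state is a closed-loop equilibrium.

*Part 2.* Let $\zeta=\kappa_I^{1/m}$. By (3) and Proposition 1,

$$T(\zeta^pU_{I-p})\le\zeta\cdot\zeta^{p-1}U_{I-p+1}\quad(1\le p<m),\qquad TU_I\le\kappa_IV\le\zeta\cdot\zeta^{m-1}U_{I-m+1}.$$

Thus $TV_f\le\zeta V_f$. The rest is an operator form of the estimate in [5, Thm. 7].

Put $F_j=T^jV_f$ and $\lambda_j=1+(\kappa_I-1)\rho^j$. By (3), $F_j\le\lambda_jV\le\lambda_j\gamma Q$. The inequality $(1-\eta_j)F_j\le F_{j-1}$ holds for $j=1$ with $\eta_1=1-1/\zeta$. Applying $T$ and (2) propagates it with

$$\eta_{j+1}=\eta_j\Big(1-\frac1{\gamma\lambda_{j+1}}\Big)=\eta_j\,\frac{\rho\lambda_j}{\lambda_{j+1}}.$$

Hence $F_N-F_{N-1}\le\vartheta Q$, where $\vartheta=\gamma\eta_1\lambda_1\rho^{N-1}$.

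Bernoulli's inequality gives $\gamma(1-\kappa^{-1/m})\le H_m$. The limit of $\vartheta$ as $I\to\infty$ is therefore at most $\kappa H_m\rho^{N-1}<1$. For large $I$, the function $Y=F_N-\vartheta Q$ lies between positive multiples of $Q$. Along the closed loop,

$$Y(x^+)\le F_{N-1}(x^+)=F_N(x)-l(x,u)\le Y(x)-(1-\vartheta)\,l(x,u),$$

which proves asymptotic stability. ∎
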